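# Diffusion models for log-concave distributions: Gaussian comparison and dimension-free Wasserstein errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models generate samples by discretizing a probability flow ODE. When the data are Gaussian, Pierret and Galerne computed the Wasserstein error of any scheme exactly, from the eigenvalues of the covariance. We study what remains of these computations for non-Gaussian data in high dimension.

Our first contribution is a dimension-free bound on every time derivative of the flow. It holds for all log-concave distributions, with no smoothness or strong convexity, and more generally under the usual one-sided Lipschitz condition on the score. We deduce that the errors of the Euler and Heun samplers on log-concave data are dominated by their exact errors on the Gaussian with the same covariance. The loss is a universal constant for isotropic data, and the square root of the logarithm of the anisotropy in general.

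Our second contribution is that this comparison fails for the classical Runge–Kutta 4 scheme. Once the standard Gaussian is conditioned on an event of probability at least one half, every explicit Runge–Kutta scheme with positive weights and order at least three has order exactly two in high dimension. We give a condition on the coefficients that prevents this loss at every order.

## 1. Introduction

Score-based models [24] transform noise into data by integrating a differential equation. In practice a few dozen steps of Heun's method suffice in dimensions of several thousands [13].

Four errors separate the generated distribution from the data: (a) the *initialization error*, (b) the *discretization error*, (c) the *truncation error* and (d) the *score approximation error*. Pierret and Galerne [21] observed that general upper bounds are too pessimistic to explain the behavior of samplers. They turned to Gaussian data, for which the first three errors can be computed exactly. Euler, Heun and Runge–Kutta 4 (RK4) then have orders 1, 2 and 4, and the dimension enters only through a sum over eigenvalues. Gaussian computations are now used to compare samplers and to design schedules [11, 20].

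This use rests on the premise that Gaussian errors are representative of other data with the same covariance. Some hypothesis is needed. For general data and polynomially accurate scores, a Wasserstein error below $c\sqrt d$ already requires $\widetilde\Omega(\sqrt d)$ score evaluations [26]. Even for well-behaved data, the classical analysis of a high-order scheme involves iterated Laplacians of the score, whose size grows with the dimension.

We make the following contributions **for every log-concave data distribution**, including nonsmooth and degenerate ones:

- We bound the time derivatives of the probability flow at all orders, with no dependence on the dimension (Proposition 2).
- We attach to each explicit Runge–Kutta scheme with nonnegative weights an integer, its *nested order*, and prove that the scheme has this order uniformly in the dimension (Proposition 3).
- We bound the discretization errors of Euler and Heun by the exact Gaussian errors, on the schedules used in practice (Proposition 4).
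- We show that polylogarithmically many score evaluations suffice for any relative accuracy (Proposition 5).

We also compute the error of RK4 on a conditioned Gaussian and find that it has order two (Proposition 6). The preference for Heun's method in [13, 21] thus has a justification that no Gaussian computation can reveal.

Propositions 2 and 3 do not require log-concavity. They also cover, for instance, Gaussian mixtures with a common spherical covariance and bounded means.

**Plan of the paper:** Section 2 introduces the flow and the schemes. Section 3 states the regularity estimate. Section 4 derives the Wasserstein errors and compares them with the Gaussian ones. Section 5 studies the conditioned Gaussian, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries: The Probability Flow and Its Discretization

Let $X\sim p_{\rm data}$ be a centered random vector in $\mathbb R^d$ with finite moments of all orders. Its covariance $\Sigma\ne0$ has eigenvalues $\lambda_1,\dots,\lambda_d$. We write $\|\cdot\|_{\rm HS}$ for the Euclidean norm of a tensor and $\|\cdot\|$ for the $L^2$ norm of a random vector or tensor. Unless stated otherwise, $c$ and $C$ are positive universal constants.

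Let $Z\sim\mathcal N(0,I)$ be independent of $X$, and let $p_\sigma$ be the law of $X+\sigma Z$. The denoiser and its Jacobian are
$$m_\sigma(y)=\mathbb E[X\mid X+\sigma Z=y],\qquad \nabla m_\sigma(y)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma Z=y).$$
In the variables of [13], the probability flow ODE is
$$\frac{dx_\sigma}{d\sigma}=\frac{x_\sigma-m_\sigma(x_\sigma)}{\sigma},\qquad x_\sigma\sim p_\sigma. \tag{1}$$

We use two classical facts about $\operatorname{mmse}(\sigma)=\mathbb E|X-m_\sigma(X+\sigma Z)|^2$. Comparison with the best linear estimator gives
$$\operatorname{mmse}(\sigma)\le\sum_i\frac{\lambda_i\sigma^2}{\lambda_i+\sigma^2}, \tag{2}$$
with equality for Gaussian data. Its derivative is given by [2, 9]
$$\mathcal E(\sigma):=\sigma^2\,\mathbb E\|\nabla m_\sigma(x_\sigma)\|_{\rm HS}^2=\tfrac12\sigma\operatorname{mmse}'(\sigma),
\qquad\text{so}\qquad \int_0^\infty\mathcal E(\sigma)\frac{d\sigma}\sigma\le\tfrac12\operatorname{tr}\Sigma. \tag{3}$$

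A schedule is a sequence $\sigma_0>\dots>\sigma_N>0$. We set
$$\Delta_j=\sigma_{j+1}-\sigma_j,\qquad h_j=|\Delta_j|/\sigma_{j+1},\qquad L=\log(\sigma_0/\sigma_N).$$
The function $h(\sigma)$ equals $h_j$ on $(\sigma_{j+1},\sigma_j]$ and is extended by constants outside the schedule. The schedule is *geometric* if $h$ is constant.

An explicit Runge–Kutta scheme with $s$ stages is given by coefficients $(a_{il})_{1\le l<i\le s+1}$. Its nodes are $c_i=\sum_la_{il}$ and its weights are $b_l=a_{s+1,l}$. We always assume that $c_i\in[0,1]$, $b_l\ge0$ and $\sum_lb_l=1$. We put $\Gamma=\max_i\sum_l|a_{il}|\ge1$. With a denoiser $\hat m$, exact or learned, one step is
$$y_i=\hat x_j+\Delta_j\sum_{l<i}a_{il}\,\frac{y_l-\hat m_{\sigma_{j,l}}(y_l)}{\sigma_{j,l}},\qquad \sigma_{j,l}=\sigma_j+c_l\Delta_j,\qquad \hat x_{j+1}=y_{s+1}. \tag{4}$$
We denote by $\hat p_j$ the law of $\hat x_j$.

## 3. Dimension-Free Regularity of the ODE Solutions

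A measure has Poincaré constant at most $P$ if $\operatorname{Var}f\le P\,\mathbb E|\nabla f|^2$ for all smooth $f$.

**Assumption 1 (Poincaré assumption).** *There is $K\ge1$ such that, for all $\sigma$ and $y$, the law of $X$ given $X+\sigma Z=y$ has Poincaré constant at most $K\sigma^2$.*

**Every log-concave distribution satisfies Assumption 1 with $K=1$**, by the Brascamp–Lieb inequality [5]. More generally, the assumption follows from the condition that is commonly imposed to make the flow stable (see Appendix A).

**Proposition 1 (A sufficient condition).** *Suppose that $\nabla m_\sigma\preceq(1+\ell(\sigma))I$, where $\ell\ge0$ is locally bounded and $\Lambda=\int_0^\infty\ell(\sigma)\,d\sigma/\sigma<\infty$. Then Assumption 1 holds with $K=e^{4\Lambda}$.*

Consider for example a mixture of any number of Gaussians $\mathcal N(\mu,\tau^2I)$ with $|\mu|\le R$. One can take $\ell(\sigma)=R^2\sigma^2/(\tau^2+\sigma^2)^2$, so that $\Lambda=R^2/2\tau^2$. The condition is preserved by products of distributions with the same $\ell$.

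The next statement, proved in Appendix B, is the source of all our upper bounds.

**Proposition 2 (Derivatives of the probability flow).** *Under Assumption 1, for every $k\ge2$ and $\sigma>0$,*
$$\Big\|\sigma^k\frac{d^kx_\sigma}{d\sigma^k}\Big\|\le(12Kk^2)^k\sqrt{\mathcal E(\sigma)}. \tag{5}$$
*In particular, for every log-concave distribution,*
$$\int_0^\infty\mathbb E\Big|\sigma^k\frac{d^kx_\sigma}{d\sigma^k}\Big|^2\,\frac{d\sigma}{\sigma}\le(12k^2)^{2k}\operatorname{tr}\Sigma.$$

**Remark.** The chain rule writes $d^kx_\sigma/d\sigma^k$ in terms of the score and of traces of its derivatives. Bounding these terms one at a time loses powers of $d$. We keep them grouped into divergences with respect to $p_\sigma$, so that no tensor is ever contracted with itself. Together, Propositions 1 and 2 show that a bound on the first spatial derivative of the score implies time regularity of every order.

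**Links with related work.** First-order Wasserstein bounds of size $\sqrt d/N$, up to logarithms, are known under weak log-concavity [25]. For Heun's method, Beyler and Bach [3] obtain a local error proportional to $dR^5$ for data in a ball of radius $R$. An exponential Heun scheme is shown in [27] to have order two at fixed dimension. Runge–Kutta schemes of any order are analyzed in total variation in [10], with dimension-dependent constants.

Derivatives of all orders along the flow are estimated in [8, 28], in terms of the radius of the support or of the dimension. The samplers of [6, 8] have polylogarithmic cost in the accuracy, and polynomial cost in a radius or an intrinsic dimension.

The closest work in method is [19], which samples potentials with Hessian between $I$ and $2I$ from $d^{o(1)}$ gradient queries. As we recall it, that work differentiates a probability flow with the help of bounds on all flattenings of conditional cumulants. We credit this idea to it and claim no novelty for Lemma 1(i). Cumulant expansions along the heat flow appear in [15], and ordering a graph to bound a contraction is the method of [18]. To the best of our knowledge, the bound (5) by $\mathcal E$ alone is new. It is what makes a comparison with the Gaussian possible.

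## 4. Wasserstein Errors

Proposition 2 controls the exact trajectories, whereas the stages of (4) lie off these trajectories. There we only use that the denoiser is Lipschitz. This leads to the following variant of the classical notion of stage order.

Every stage has *accuracy* $0$. Stage $i$ has accuracy $n\ge1$ if
$$\sum_la_{il}c_l^{k-1}=\frac{c_i^k}k\qquad(1\le k\le n)$$
and every stage $l$ with $a_{il}\ne0$ has accuracy $n-1$. In particular, every stage has accuracy $1$. The **nested order** of the scheme is the largest accuracy of the output stage $s+1$. It equals 1 for Euler and 2 for Heun.

**Proposition 3 (Dimension-free Wasserstein error).** *Let Assumption 1 hold. Consider a scheme of nested order at least $q\ge1$ and a schedule with $h_j\le1/(4K\Gamma)$. Suppose that, for $\sigma\in[\sigma_{j+1},\sigma_j]$, the map $\hat m_\sigma$ is $(1+\ell_j)$-Lipschitz with $0\le\ell_j\le K-1$, and that $\|\hat m_\sigma-m_\sigma\|_{L^2(p_\sigma)}\le\varepsilon_j$. Then*
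$$W_2(\hat p_N,p_{\sigma_N})\le\mathcal S\left[W_2(\hat p_0,p_{\sigma_0})+2\Gamma\sum_jh_j\varepsilon_j+2\Gamma K\big(CK(\Gamma+q)\big)^q\int_{\sigma_N}^{\sigma_0}h(\sigma)^q\sqrt{\mathcal E(\sigma)}\,\frac{d\sigma}\sigma\right], \tag{6}$$
*where $\mathcal S=\exp\sum_j(\ell_jh_j+8K^2\Gamma h_j^2)$. For Euler and Heun with all $\ell_j=0$, one can take $\mathcal S=1$.*

The results of this section are proved in Appendix C. The score error in (6) is measured under the true marginals, as in denoising score matching. In the rest of the section the data are log-concave and $\hat m=m$, so that $K=1$ and $\ell_j=\varepsilon_j=0$.

**The initialization error.** Let $C_P$ be the Poincaré constant of $p_{\rm data}$. Then
$$\operatorname{tr}\Sigma-\operatorname{mmse}(\sigma)\le\frac{C_P\operatorname{tr}\Sigma}{\sigma^2},\qquad W_2\big(\mathcal N(0,\sigma^2I),p_\sigma\big)\le\frac{\sqrt{C_P\operatorname{tr}\Sigma}}{\sigma}. \tag{7}$$
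We measure the anisotropy of the data by
$$\chi=d\,C_P/\operatorname{tr}\Sigma\ge1.$$
The classical bound $C_P\le C\operatorname{tr}\Sigma$ [12] gives $\chi\le Cd$. The recent bound $C_P\le C\max_i\lambda_i$ (see [1]) shows that $\chi$ is comparable to the ratio of the largest to the average eigenvalue. It is thus bounded by a universal constant for isotropic data. Our proofs use neither bound.

**The truncation error.** Coupling $X$ with $X+\sigma_NZ$ gives $W_2(p_{\sigma_N},p_{\rm data})\le\sigma_N\sqrt d$.

**The discretization error.** On a geometric schedule with $\hat p_0=p_{\sigma_0}$, Equations (3) and (6) give for Heun's method
$$W_2(\hat p_N,p_{\sigma_N})\le Ch^2\sqrt{L\operatorname{tr}\Sigma}.$$
The error relative to the size $\sqrt{\operatorname{tr}\Sigma}$ of the data is therefore bounded in terms of the schedule alone.

**Influence of eigenvalues.** Practical schedules take larger relative steps at low noise, so different eigenvalues are treated differently. We call a schedule *regular* if $h\le1/4$ and
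$$h(\sigma')\le h(\sigma)\le2\,h(\sigma')\,(\sigma'/\sigma)^{1/3}\qquad(\sigma\le\sigma').$$
Once $h\le1/4$, this includes geometric schedules. It also includes the schedules of [13], in which $\sigma_j^{1/\rho}$ is equally spaced, for every $\rho\ge3$. The standard choice is $\rho=7$.

Given a scheme and a schedule, let $\mathcal G(\Sigma)$ be the sum of the discretization and truncation errors for Gaussian data:
$$\mathcal G(\Sigma)=W_2(\hat p_N,p_{\sigma_N})+W_2(p_{\sigma_N},p_{\rm data})\quad\text{when } p_{\rm data}=\mathcal N(0,\Sigma)\text{ and }\hat p_0=p_{\sigma_0}.$$
The method of [21] computes this quantity exactly.

**Proposition 4 (Gaussian comparison).** *Consider Euler ($q=1$) or Heun ($q=2$) on a regular schedule with $\sigma_0^2\ge\max_i\lambda_i$, started from $p_{\sigma_0}$. For every log-concave distribution with covariance $\Sigma$,*
$$W_2(\hat p_N,p_{\sigma_N})\le C\sqrt{\min\{L,\log(e\chi)\}}\,\Big(\sum_i\lambda_i\,h(\sqrt{\lambda_i})^{2q}\Big)^{1/2}\le C'\sqrt{\min\{L,\log(e\chi)\}}\;\mathcal G(\Sigma),$$
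*where $C$ and $C'$ are universal. If all nonzero eigenvalues exceed $16\sigma_N^2$, the truncation term can be omitted from $\mathcal G(\Sigma)$.*

For these two schemes the Gaussian is thus nearly the worst log-concave case. The reason is (2): Gaussian data are the hardest to denoise, so they leave the most variance to be resolved at low noise, where the steps are largest.

**Number of score evaluations.** Picard iteration on collocation nodes, as used in [8, 14], gives explicit schemes of any nested order.

**Proposition 5 (Cost of sampling).** *For every $\epsilon\in(0,1/2]$ and every log-concave distribution, there are a scheme (4) and a geometric schedule such that, starting from $\mathcal N(0,\sigma_0^2I)$,*
$$W_2(\hat p_N,p_{\rm data})\le\epsilon\sqrt{\operatorname{tr}\Sigma}$$
*after at most $C\log^4(\chi/\epsilon)$ evaluations of the denoiser. The scheme and the schedule depend only on $\epsilon$, $\chi$ and $\operatorname{tr}\Sigma/d$.*

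## 5. Exact Study of a Conditioned Gaussian

The nested order of RK4 is only 2. We now show that this reflects the true behavior of the scheme. Define the stage defects
$$\tau_i=\sum_la_{il}c_l-\tfrac12c_i^2.$$
A scheme of classical order at least 3 satisfies $\sum_ib_i\tau_i=0$. For RK4, $\tau=(0,-\frac18,\frac18,0)$. Its two middle stages err in opposite directions, and its high order relies on the cancellation of their effects.

**The distribution.** Let $\nu_d$ be $\mathcal N(0,I_d)$ conditioned on $\{|x|^2\le d\}$, an event of probability at least $1/2$. This distribution is log-concave and lies within a bounded $W_2$ distance of the standard Gaussian.

**Proposition 6 (Loss of order).** *Consider a scheme (4) of classical order at least 3.*

1. *If $b_i\tau_i=0$ for all $i$, its nested order is at least 3.*
2. *Otherwise, fix $\sigma_0>\sigma_N>0$ and take $p_{\rm data}=\nu_d$, $\hat m=m$ and $\hat p_0=p_{\sigma_0}$. There are constants $c_*>0$ and $C_*$, depending only on the scheme and the two endpoints, such that for all $d\ge2$ and all geometric schedules with $h\le1/C_*$,*
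$$\Big|W_2(\hat p_N,p_{\sigma_N})-c_*h^2\sqrt d\Big|\le C_*\big(h^3\sqrt d+1\big).$$

*Every such scheme whose weights are all positive is in the second case.*

The proof is in Appendix D, where $c_*$ is given by a scalar ODE. The denoiser of $\nu_d$ changes slope across a shell of bounded width, and the exact trajectories stay in this shell. The middle stages of RK4 land at a distance of order $h^2\sqrt d$ on either side of it. They see different slopes, and the cancellation is lost. Table 1 summarizes the consequences.

| Scheme | Classical order | Order on log-concave data, uniformly in $d$ |
|---|---|---|
| Euler | 1 | 1 |
| Heun | 2 | 2 |
| Kutta's and Ralston's third-order rules | 3 | 2 |
| RK4 and the 3/8 rule | 4 | 2 |
| Heun's third-order rule | 3 | at least 3 |
| Picard scheme of Appendix C.4 | at least $q$ | at least $q$ |

**Table 1.** Order of the worst relative error $W_2(\hat p_N,p_{\sigma_N})/\sqrt{\operatorname{tr}\Sigma}$ on geometric schedules with fixed endpoints.

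## 6. Discussion and Limitations

We do not know whether the factor $\sqrt{\log(e\chi)}$ in Proposition 4 is necessary. It arises because we add the errors made at different noise scales, whereas for Gaussian data they lie in nearly orthogonal directions. Our constants are large, so the comparison does not replace an exact computation.

Runge–Kutta schemes depend on the variables in which the ODE is written. We use (1), whereas [21] uses variance preserving variables. In those variables the drift vanishes for $\mathcal N(0,I)$, so the Gaussian error is zero and no such comparison can be expected.

The nested order is a sufficient condition at every order. We have shown that it is necessary only for passing from order two to order three. Finally, we do not treat stochastic schemes, and Proposition 3 requires a Lipschitz bound on the learned denoiser.

## 7. Conclusion

The time derivatives of the probability flow of any log-concave distribution are controlled by its covariance alone. As a result, the exact Gaussian errors of Euler and Heun are reliable guides for the whole class, in every dimension. Those of RK4 are not, because its order rests on a cancellation that a mild conditioning of the data destroys. Higher orders remain available to schemes whose intermediate stages are themselves accurate.

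## References

1. K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
2. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
3. E. Beyler, F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.
4. C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.
5. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
6. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
7. F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
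8. K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
9. D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.
10. D. Z. Huang, J. Huang, Z. Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061.
11. S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
12. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom., 1995.
13. T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
14. Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.
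15. M. Ledoux. Heat flow derivatives and minimum mean-square error in Gaussian noise. IEEE Trans. Inf. Theory, 2016.
16. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
17. D. Mikulincer, Y. Shenfeld. The Brownian transport map. Probab. Theory Relat. Fields, 2024.
18. J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal., 2012.
19. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
20. A. Perbost, F. Bach, P. Marion. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052.
21. E. Pierret, B. Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. ICML, 2025. arXiv:2405.14250.
22. A. Prothero, A. Robinson. On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations. Math. Comp., 1974.
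23. D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
24. Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
25. A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
26. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
27. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.
28. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

## A. Proof of Proposition 1

We follow the Brownian transport argument of [17]. Let $B$ be a Brownian motion independent of $X$. Given $X+B_{\sigma^2}=y$, the process $Y_u=X+B_{\sigma^2-u}$ solves the backward SDE
$$dY_u=\frac{m_{\sqrt{\sigma^2-u}}(Y_u)-Y_u}{\sigma^2-u}\,du+dW_u,\qquad Y_0=y.$$
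The Jacobian of the drift is symmetric and at most $\ell(\sqrt{\sigma^2-u})/(\sigma^2-u)$. The integral of this bound over $[0,\sigma^2)$ is at most $2\Lambda$.

By Grönwall's lemma, shifting $W$ by $\int_0^\cdot v$ moves $Y_u$ by at most $e^{2\Lambda}\sigma\|v\|_{L^2[0,\sigma^2]}$. The Poincaré inequality on Wiener space [23] then gives
$$\operatorname{Var}f(Y_u)\le e^{4\Lambda}\sigma^2\,\mathbb E|\nabla f(Y_u)|^2$$
for $f\in C_c^\infty$. We let $u\uparrow\sigma^2$ and extend the inequality to all smooth $f$ by truncation. ∎

## B. Proof of Proposition 2

### B.1. Cumulants under a Poincaré inequality

**Lemma 1.** *Let $U$ have Poincaré constant at most $K$, and let $\kappa_n$ be its cumulant tensor of order $n\ge2$.*

*(i) If $a,b\ge1$ and $a+b=n$, then $\kappa_n$, seen as a map $(\mathbb R^d)^{\otimes b}\to(\mathbb R^d)^{\otimes a}$, has operator norm at most $(n-1)!\,K^{n/2}$.*

*(ii) $\|\kappa_n\|_{\rm HS}\le\sqrt n\,(n-1)!\,K^{n/2-1}\|\kappa_2\|_{\rm HS}$.*

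*Proof.* By scaling we take $K=1$, so that $\kappa_2\preceq I$. The function $M(\theta)=\mathbb Ee^{\theta\cdot U}$ is finite near $0$ [16]. Define the Appell tensors
$$A_a(u)=\nabla_\theta^a\big[e^{\theta\cdot u}/M(\theta)\big]_{\theta=0}.$$
For $a\ge1$ we have $\mathbb EA_a(U)=0$. For a symmetric tensor $S$ of order $a$, we have $\partial_i\langle S,A_a\rangle=a\langle S(e_i,\cdot),A_{a-1}\rangle$. Since $A_1(u)=u-\mathbb EU$, applying the Poincaré inequality $a-1$ times gives
$$\mathbb E\langle S,A_a(U)\rangle^2\le a!^2\sum_{i_2,\dots,i_a}\big\langle S_{\cdot\,i_2\dots i_a},\,\kappa_2S_{\cdot\,i_2\dots i_a}\big\rangle\le a!^2\|S\|_{\rm HS}^2. \tag{8}$$

(i) By (8), $H_{ab}=\mathbb E[A_a\otimes A_b]/(a!\,b!)$ has operator norm at most 1. Moreover,
$$\frac{M(\theta+\eta)}{M(\theta)M(\eta)}=1+\sum_{a,b\ge1}\langle\theta^{\otimes a},H_{ab}\,\eta^{\otimes b}\rangle.$$
Take logarithms and identify the terms of bidegree $(a,b)$. This shows that $\kappa_n/(a!\,b!)$ is obtained from
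$$\sum_{l\ge1}\frac{(-1)^{l-1}}l\sum_{\substack{a_1+\dots+a_l=a\\ b_1+\dots+b_l=b}}H_{a_1b_1}\otimes\dots\otimes H_{a_lb_l}\qquad(a_i,b_i\ge1)$$
by symmetrizing on each side. Symmetrization is an orthogonal projection. By Vandermonde's identity, the norm is therefore at most
$$\sum_l\frac1l\binom{a-1}{l-1}\binom{b-1}{l-1}=\frac1a\binom{a+b-1}{b}=\frac{(n-1)!}{a!\,b!}.$$

(ii) Work in an eigenbasis of $\kappa_2$, with eigenvalues $v_1\le\dots\le v_d$. Let $S_j$ be the tensor $\kappa_n(e_j,\cdot)$, with all entries that have an index larger than $j$ set to zero. Differentiating
$$\mathbb E\big[(U_j-\mathbb EU_j)e^{\theta\cdot U}\big]/M(\theta)=\partial_j\log M(\theta)-\mathbb EU_j$$
$n-1$ times at $0$ gives
$$\|S_j\|_{\rm HS}^2=\mathbb E\big[(U_j-\mathbb EU_j)\langle S_j,A_{n-1}(U)\rangle\big].$$
By Cauchy–Schwarz and the first inequality in (8), this is at most $(n-1)!\,v_j\|S_j\|_{\rm HS}$. Sorting the entries of $\kappa_n$ by their largest index, we obtain
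$$\|\kappa_n\|_{\rm HS}^2\le n\sum_j\|S_j\|^2_{\rm HS}\le n\,(n-1)!^2\sum_jv_j^2.\qquad∎$$

### B.2. Differentiation along the flow

Put $t=-\log\sigma$ and $U=e^tX$, and define
$$\psi(t,z)=\log\mathbb E\,e^{z\cdot U-|U|^2/2}.$$
The tensors $\kappa_n=\nabla^n\psi$ are the cumulants of $U$ given $U+Z=z$. By Assumption 1, Lemma 1 applies to them at every point. For a list $I$ of indices we write $\kappa_I=\partial_I\psi$. Repeated indices are summed.

The process $z_t=x_\sigma/\sigma$ has density proportional to $e^{\psi-|z|^2/2}$, and it solves $\dot z=\nabla\psi$ by (1). Set
$$\xi=z-\nabla\psi,\qquad \partial_a^*=\xi_a-\partial_a,\qquad D=\partial_t+\nabla\psi\cdot\nabla.$$
Then $D$ is the derivative along the flow, and $\partial^*_a$ is the adjoint of $\partial_a$ for the law of $z_t$. The operators $\partial_a^*$ commute with each other. All functions below have polynomial growth in $z$, as do their derivatives, which justifies the integrations by parts.

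We have $\partial_t\psi=\mathbb E[z\cdot U-|U|^2\mid z]=\xi_a\kappa_a-\kappa_{aa}$. Apply $\partial_I$ by Leibniz's rule and add the transport term $\kappa_a\kappa_{Ia}$. For $|I|\ge1$ this gives
$$D\kappa_I=\partial_a^*\kappa_{Ia}+|I|\,\kappa_I-\sum_{\substack{I=A\sqcup B\\ A,B\neq\emptyset}}\kappa_{Aa}\kappa_{Ba}, \tag{9}$$
where the pairs $(A,B)$ are ordered. In particular, $D\xi_i=-\partial_a^*\kappa_{ia}$.

Since $dx_\sigma/d\sigma=\xi$, the vectors $F_j=\sigma^{j-1}d^jx_\sigma/d\sigma^j$ satisfy
$$(F_2)_i=\partial_a^*\kappa_{ia},\qquad F_{j+1}=-(D+j-1)F_j. \tag{10}$$

The following operator identities are checked directly. Here $f$ and $\kappa_{ab}$ act by multiplication.
$$f\,\partial_a^*=\partial_a^*\circ f+(\partial_af),\qquad[\partial_i,\partial_a^*]=\mathbf 1_{i=a}-\kappa_{ia},\qquad[D,\partial_a^*]=-\partial_b^*\circ\kappa_{ab}. \tag{11}$$
The last one follows from $[D,\partial_a]=-\kappa_{ab}\partial_b$ and the formula for $D\xi_a$.

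For a list $J$, write $\partial_J^*=\prod_{a\in J}\partial_a^*$. Commute $\partial_i$ or $D$ through this product, and move each resulting factor $\kappa$ to the right by the first identity in (11). We obtain
$$\partial_i\partial_J^*T=\partial_J^*\partial_iT+\sum_{a\in J}\partial^*_{J\setminus a}(\mathbf 1_{i=a}T)-\sum_{\emptyset\ne B\subseteq J}\partial^*_{J\setminus B}(\kappa_{Bi}T), \tag{12}$$
$$D\,\partial_J^*T=\partial_J^*DT-\sum_{\emptyset\ne B\subseteq J}\partial_b^*\partial^*_{J\setminus B}(\kappa_{Bb}T). \tag{13}$$
Finally, (11) and $\kappa_2\succeq0$ give, for a vector field $F$,
$$\mathbb E(\partial_a^*F_a)^2=\mathbb E\big[\partial_aF_b\,\partial_bF_a+\langle F,(I-\kappa_2)F\rangle\big]\le\|\nabla F\|^2+\|F\|^2. \tag{14}$$

### B.3. Diagrams

A *diagram* $G$ consists of a finite, nonempty, linearly ordered set of vertices, where vertex $v$ carries $n_v\ge2$ half-edges. Some half-edges are paired into edges, always between distinct vertices. The others are *legs*, and each leg is either *free* or *starred*.

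A half-edge is *incoming* if it belongs to an edge leading to an earlier vertex, and *outgoing* otherwise. We require:

**(O)** Every vertex has an outgoing half-edge, and every vertex except the first has an incoming one.

Place $\kappa_{n_v}$ at each vertex and contract along the edges. This gives a tensor $T_G$ indexed by the legs. Let $J$ be the list of starred indices. The *value* of $G$ is $[G]=\partial_J^*T_G$, summed over $J$. It is a tensor indexed by the free legs.

Fix $k\ge2$. Write $n=\sum_vn_v$, and let $r$ be the number of starred legs. The *size* and the *weight* of $G$ are
$$|G|=n+r,\qquad w(G)=(3k)^r\prod_v(n_v-1)!.$$
All our diagrams will have size at most $2k-1$. Since $r\le n$, this implies $n<2k$ and $r<k$. The weight of a linear combination $\sum\gamma_G[G]$ is $\sum|\gamma_G|\,w(G)$.

**Lemma 2.** *If $|G|\le2k-3$ and $0\le j\le k$, then $(D+j)[G]$ is a combination of diagrams of size at most $|G|+2$, with weight at most $12k^2w(G)$.*

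*Proof.* Apply (13), then the product rule and (9) at each vertex. If $R$ is the product of the tensors at the other vertices, use
$$(\partial_a^*\kappa_{Ia})R=\partial_a^*(\kappa_{Ia}R)+\kappa_{Ia}\,\partial_aR.$$
Apart from $(n+j)[G]$, we obtain the following terms, each with coefficient $\pm1$.

(a) *A starred leg is added at a vertex.* These terms have total weight $3kn\,w(G)$.

(b) *An edge is added between an ordered pair of distinct vertices.* The total weight is $\sum_{v\ne v'}n_vn_{v'}\,w(G)$.

(c) *A vertex $v$ is split.* Its half-edges are divided into two nonempty sets $A$ and $B$, carried by two vertices joined by a new edge. The total weight is
$$\sum_v\sum_{a=1}^{n_v-1}\binom{n_v}a\frac{a!\,(n_v-a)!}{(n_v-1)!}\,w(G)=\sum_vn_v(n_v-1)\,w(G).$$

(d) *A set of $b\ge1$ starred legs is attached to a new vertex, which receives one new starred leg.* The total weight is at most
$$\sum_{b\ge1}r^b(3k)^{1-b}\,w(G)\le\tfrac32k\,w(G).$$

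Each operation increases the size by 2. The weights in (b) and (c) add up to $(n^2-n)\,w(G)$. The total weight is therefore at most
$$\big(j+3kn+n^2+\tfrac32k\big)\,w(G)\le12k^2w(G).$$

It remains to check (O). Operations (a) and (b) preserve it. In (d), we place the new vertex last.

In (c), we put the two new vertices consecutively in the position of $v$. If $v$ was the first vertex, either order works. Otherwise $v$ has half-edges of both kinds. As $A$ and $B$ are nonempty, we can choose an incoming half-edge in one of them and an outgoing half-edge in the other. We place the first of these two sets before the second. The new edge is then outgoing for the earlier vertex and incoming for the later one. ∎

**Lemma 3.** *If $|G|\le2k-1$, then $\|[G]\|\le\sqrt{2k}\,K^k\,w(G)\,\|\kappa_2\|$, where the norms are in $L^2$ of the law of $z_t$.*

*Proof.* We argue by induction on $r$.

If $r=0$, contract the vertices in order, starting from the tensor at the first vertex. By (O), each later vertex acts as a linear map from a nonempty set of open indices to a nonempty set of new indices. It acts as the identity on the other open indices. We apply Lemma 1(ii) to the first vertex and Lemma 1(i) to the others. This gives, pointwise,
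$$\|T_G\|_{\rm HS}\le\sqrt n\,K^{n/2}\,w(G)\,\|\kappa_2\|_{\rm HS}.$$

If $r\ge1$, let $G'$ be $G$ with one starred leg made free. Then $[G]=\partial_a^*[G']_a$ and $w(G')=w(G)/3k$. By (14),
$$\|[G]\|\le\|[G']\|+\|\nabla[G']\|.$$
By (12), $\nabla[G']$ is a signed sum of terms of three kinds:

- a free leg is added at a vertex;
- a starred leg is made free;
- $b\ge1$ starred legs are attached to a new last vertex, which receives one free leg.

All of these satisfy (O), have size at most $|G|$, and have fewer than $r$ starred legs. Together with $G'$, their weight is at most
$$\frac{w(G)}{3k}\Big(1+n+\frac r{3k}+\sum_{b\ge1}\Big(\frac r{3k}\Big)^b\Big)\le\frac{w(G)}{3k}\Big(2k+\frac13+\frac12\Big)\le w(G).$$
The induction hypothesis concludes the proof. ∎

### B.4. Conclusion of the proof

By (10), $F_2$ is the value of the diagram with one vertex, one free leg and one starred leg. It has size 3 and weight $3k$. Applying Lemma 2 a total of $k-2$ times, $F_k$ is a combination of diagrams of size at most $2k-1$, with weight at most $3k(12k^2)^{k-2}$.

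Lemma 3 then gives $\|F_k\|\le(12Kk^2)^k\|\kappa_2\|$. Since $\kappa_2(z_t)=\nabla m_\sigma(x_\sigma)$, multiplying by $\sigma$ yields (5). The integrated bound follows from (3). ∎

## C. Proofs of Section 4

### C.1. Proposition 3: Dimension-free Wasserstein error

Fix a step $j$, and write $h=h_j$, $\Delta=\Delta_j$ and $\ell=\ell_j$. On this step, the map $y\mapsto\Delta\,(y-\hat m_\sigma(y))/\sigma$ is $2Kh$-Lipschitz, and $2K\Gamma h\le1/2$.

**Stability.** Run (4) from two points that differ by $e$. Let $e_i$ and $g_i$ be the differences between the stages and between their images under $\hat m$. From $|e_i-e|\le2K\Gamma h\max_l|e_l|$ we get
$$|e_i|\le2|e|,\qquad |e_i-e|\le4K\Gamma h|e|.$$
With $\eta_i=|\Delta|/\sigma_{j,i}\le h$, the outputs differ by
$$\Big(1-\sum_ib_i\eta_i\Big)e+\sum_ib_i\eta_i\,(e-e_i+g_i).$$
Moreover,
$$|e-e_i+g_i|\le(1+\ell)|e|+(2+\ell)|e-e_i|\le(1+\ell+8K^2\Gamma h)|e|.$$
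Since $b_i\ge0$, the step is Lipschitz with constant $1+\ell h+8K^2\Gamma h^2$.

The Euler step and the Heun step can be written respectively as
$$\tilde x=\frac{x+h\,\hat m_{\sigma_j}(x)}{1+h},\qquad \tilde x+\frac h2\big(\hat m_{\sigma_{j+1}}(\tilde x)-\hat m_{\sigma_j}(x)\big). \tag{15}$$
For $h\le1$ and $\ell=0$, both are convex combinations of 1-Lipschitz maps of $x$. They are therefore 1-Lipschitz.

**Local error.** Run (4) from $x_{\sigma_j}$, and put $J_j=\int_{\sigma_{j+1}}^{\sigma_j}\sqrt{\mathcal E}\,d\sigma/\sigma$. The quadrature error of stage $i$ is
$$Q_i=\Delta\sum_la_{il}\,x'_{\sigma_{j,l}}-(x_{\sigma_{j,i}}-x_{\sigma_j}).$$
If stage $i$ has accuracy $n\ge1$, this expression vanishes when $x'$ is a polynomial of degree less than $n$. Taylor's formula and Proposition 2 give, for a universal $C_0\ge4$,
$$\|Q_i\|\le\frac{2\Gamma|\Delta|^n}{(n-1)!}\int_{\sigma_{j+1}}^{\sigma_j}\|x^{(n+1)}_\sigma\|\,d\sigma\le\Gamma K(C_0Knh)^nJ_j.$$

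Let $B_n$ be the largest value of $\|y_i-x_{\sigma_{j,i}}\|$ over the stages of accuracy $n$. We compare $\hat m$ at $y_l$ with $\hat m$ at $x_{\sigma_{j,l}}$, and then $\hat m$ with $m$ at this exact point. Every stage has accuracy 1, so
$$B_n\le2K\Gamma h\,B_{\max(n-1,1)}+\Gamma h\varepsilon_j+\Gamma K(C_0Knh)^nJ_j.$$
Put $\vartheta=C_0K(\Gamma+q)h$. Since $2K\Gamma h\le\frac12\min(1,\vartheta)$, induction gives
$$B_n\le2\Gamma h\varepsilon_j+2\Gamma K\vartheta^nJ_j\qquad(1\le n\le q).$$

**Global error.** Couple $\hat x_0$ and $x_{\sigma_0}$ optimally. At each step, $\|\hat x_j-x_{\sigma_j}\|$ is multiplied by at most the Lipschitz constant of the step and then increased by at most $B_q$. Summing gives (6). ∎

### C.2. Proof of Equation (7)

Let $A(\sigma)=\|m_\sigma(x_\sigma)\|$, so that $A^2=\operatorname{tr}\Sigma-\operatorname{mmse}$. Put $u(x)=\mathbb E\,m_\sigma(x+\sigma Z)$. Gaussian integration by parts gives $\nabla u(x)=\sigma^{-1}\mathbb E[m_\sigma(x+\sigma Z)\otimes Z]$. By Bessel's inequality, $\|\nabla u(X)\|\le A/\sigma$. Hence
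$$A^2=\mathbb E\langle X,u(X)\rangle\le\sqrt{\operatorname{tr}\Sigma}\,\sqrt{C_P}\,A/\sigma,$$
which is the first bound.

Next, $(x_\sigma/\sigma)'=-m_\sigma(x_\sigma)/\sigma^2$, and the law of $x_\sigma/\sigma$ tends to $\mathcal N(0,I)$ in $W_2$ as $\sigma\to\infty$. The distance in (7) is thus at most $\sigma\int_\sigma^\infty A(\tau)\tau^{-2}\,d\tau$, and the second bound follows from the first. ∎

### C.3. Proposition 4: Gaussian comparison

Write $\mathcal H^2=\sum_i\lambda_ih(\sqrt{\lambda_i})^{2q}$.

**Upper bound for log-concave data.** By Proposition 3 with $\mathcal S=1$, the error is at most $C\int_{\sigma_N}^{\sigma_0}h^q\sqrt{\mathcal E}\,d\sigma/\sigma$.

The function $h^{2q}$ is nonincreasing, so it is a positive mixture of indicators of intervals starting at $0$. Since $\operatorname{mmse}(0^+)=0$, Equations (2) and (3) give
$$\int_0^\infty h^{2q}\,\mathcal E\,\frac{d\sigma}\sigma=\frac12\int_0^\infty h^{2q}\,d\operatorname{mmse}\le\sum_i\int_0^\infty h(\sigma)^{2q}\frac{\lambda_i^2\sigma}{(\lambda_i+\sigma^2)^2}\,d\sigma\le C\mathcal H^2. \tag{16}$$
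The last step uses $h(\sigma)\le h(\sqrt{\lambda_i})$ above $\sqrt{\lambda_i}$, and $h(\sigma)^{2q}\le16\,h(\sqrt{\lambda_i})^{2q}(\sqrt{\lambda_i}/\sigma)^{4/3}$ below it. By Cauchy–Schwarz, the error is at most $C\sqrt L\,\mathcal H$.

To replace $L$ by $\log(e\chi)$, put $\beta=\sqrt{C_P}$ and $\alpha=\beta\chi^{-3/2}$. Since $C_P\ge\max_i\lambda_i$, we have $h(\beta)^q\sqrt{\operatorname{tr}\Sigma}\le\mathcal H$. We split $\int h^q\sqrt{\mathcal E}\,d\sigma/\sigma$ into three parts.

- On $(0,\alpha)$, use $\mathcal E\le\sigma^2d$. This part is at most
$$4h(\beta)^q\sqrt d\int_0^\alpha(\beta/\sigma)^{2/3}d\sigma=12\,h(\beta)^q\sqrt{\operatorname{tr}\Sigma}.$$
- On $[\alpha,\beta]$, Cauchy–Schwarz and (16) give the bound $C\sqrt{\log\chi}\,\mathcal H$.
- On $[2^n\beta,2^{n+1}\beta]$ with $n\ge0$, Cauchy–Schwarz, (3) and (7) give the bound $2^{-n}h(\beta)^q\sqrt{\operatorname{tr}\Sigma}$.

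This proves the first inequality.

**Exact Gaussian error.** For an eigenvalue $\lambda>0$, put
$$\theta_j=\arctan\frac{\sigma_j}{\sqrt\lambda},\qquad\phi_j=\theta_j-\theta_{j+1},\qquad\omega_j=\frac{\cos\theta_{j+1}}{\cos\theta_j}-1.$$
In this eigendirection, the exact solution is proportional to $1/\cos\theta_j$, and the denoiser is multiplication by $\cos^2\theta_j$. Also, $h_j=\sin\phi_j/(\cos\theta_j\sin\theta_{j+1})$. Substituting in (15), one numerical step equals the exact step multiplied by
$$R_j^{\rm Euler}=\cos\phi_j,\qquad R_j^{\rm Heun}=1+\tfrac12\omega_j\sin^2\phi_j-\tfrac12(1-\cos\phi_j)^2.$$
Both schemes are exact when $\lambda=0$, and we then set $R_j=1$. The formula for $W_2$ between Gaussians with commuting covariances gives
$$\mathcal G(\Sigma)=\Big(\sum_i(\lambda_i+\sigma_N^2)\Big(\prod_jR_j(\lambda_i)-1\Big)^2\Big)^{1/2}+\Big(\sum_i\big(\sqrt{\lambda_i+\sigma_N^2}-\sqrt{\lambda_i}\big)^2\Big)^{1/2}. \tag{17}$$

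Since $\cos\theta_j\le\cos\theta_{j+1}\cos\phi_j$, we have $\omega_j\ge(1-\cos\phi_j)/\cos\phi_j$. Therefore
$$(1-\cos\phi_j)^2=\sin^2\phi_j\,\frac{1-\cos\phi_j}{1+\cos\phi_j}\le\tfrac12\omega_j\sin^2\phi_j,\qquad R_j^{\rm Heun}\ge1+\tfrac14\omega_j\sin^2\phi_j.$$
For each scheme, all the factors $R_j$ thus lie on the same side of 1.

If $\sqrt\lambda\le4\sigma_N$, the eigenvalue contributes at least $c\lambda$ to the second sum in (17).

Otherwise, consider the steps contained in $[\sqrt\lambda/4,\sqrt\lambda]\subset[\sigma_N,\sigma_0]$. They satisfy
$$h_j\ge h(\sqrt\lambda),\qquad\phi_j\ge ch_j,\qquad\omega_j\ge ch_j,\qquad\sum h_j\ge\log4-2\log\tfrac54>0.$$
Hence $|\prod_jR_j-1|\ge c\,h(\sqrt\lambda)^q$. Summing over the eigenvalues gives $\mathcal H\le C\mathcal G(\Sigma)$, as well as the last assertion of the proposition. ∎

**The schedules of [13] are regular.** If $\sigma_j^{1/\rho}$ has spacing $\delta$, then $h_j=(1+u_j)^\rho-1$ with $u_j=\delta\sigma_{j+1}^{-1/\rho}$. Thus $h_j$ increases with $j$, and $\rho u_j\le h_j\le\rho u_j(1+h_j)$. When $h\le1/4$ and $\rho\ge3$, the function $h(\sigma)\sigma^{1/\rho}$ varies by a factor less than 2 on $[\sigma_N,\sigma_0]$.

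### C.4. Proposition 5: Cost of sampling

For $q\ge2$, let $\gamma_1,\dots,\gamma_q$ and $\beta_1,\dots,\beta_q$ be the Gauss–Legendre nodes and weights on $[0,1]$. Let $P_l$ be the Lagrange polynomials of these nodes. After the initial stage, we use $q-1$ layers of $q$ stages, with nodes $\gamma_i$.

- The first layer consists of Euler steps from the initial stage.
- Each later layer uses the previous one, with coefficients $\int_0^{\gamma_i}P_l$.
- The output uses the last layer, with the positive weights $\beta_l$.

Layer $n$ has accuracy $n$, so the nested order is at least $q$. There are at most $q^2$ stages. Since $\int_0^1P_l^2=\beta_l$, we have $\Gamma\le\sum_l\sqrt{\beta_l}\le\sqrt q$.

Take
$$\sigma_N=\frac\epsilon3\sqrt{\frac{\operatorname{tr}\Sigma}{d}},\qquad L=\frac43\log\frac{9\sqrt\chi}{\epsilon^2},\qquad q=\lceil C_1L\rceil.$$
Use a geometric schedule with $h\le c_1/q$ and $N\le CLq$. For $c_1$ small, Proposition 3 applies with $\mathcal S\le e^{L/4}$ and $C_0(\Gamma+q)h\le1/e$.

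The truncation error is at most $\frac\epsilon3\sqrt{\operatorname{tr}\Sigma}$. By (7), so is the initialization term of (6). By (3), the discretization term is at most $2e^{L/4-q}\sqrt{qL\operatorname{tr}\Sigma}$, which obeys the same bound when $C_1$ is large. The number of evaluations is at most $Nq^2\le CL^4$. ∎

## D. Proof of Proposition 6

Order reduction due to inaccurate stages is classical for stiff problems [22]. For Langevin samplers, an oscillatory potential is known to lower the order of Heun's scheme [7]. In our example the equation is not stiff and the potential does not oscillate. The loss comes from the dimension.

### D.1. The coefficients

Classical order 3 gives $\sum_ib_ic_i^{k-1}=1/k$ for $k\le3$, and $\sum_ib_i\tau_i=0$. The nested order is thus at least 2. A stage has accuracy 2 exactly when $\tau_i=0$, which proves part 1.

The first stage with $c_i\ne0$ has $\tau_i=-c_i^2/2\neq0$, which proves the last assertion. In the second case, the identity $\sum_ib_i\tau_i=0$ shows that
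$$b_i>0\ \text{ and }\ \tau_i>0\quad\text{for some }i. \tag{18}$$

### D.2. The denoiser of the conditioned Gaussian

Write $r=|y|/\sqrt d$, $\alpha_0=1/(1+\sigma^2)$ and $\varphi(\alpha)=\sqrt{\alpha^2r^2+\alpha\sigma^2}$. Let $\alpha_*>0$ solve $\varphi(\alpha_*)=1$, and put $\alpha(\sigma,r)=\min(\alpha_0,\alpha_*)$.

**Lemma 4.** *For $p_{\rm data}=\nu_d$ with $d\ge2$, and for all $\sigma$ and $y$, we have $|m_\sigma(y)-\alpha(\sigma,r)\,y|\le4$.*

*Proof.* Both terms vanish at $y=0$, so assume $y\ne0$. The posterior is the law of $V\sim\mathcal N(\alpha_0y,\alpha_0\sigma^2I)$ conditioned on $|V|\le\sqrt d$. By symmetry its mean is $\bar\alpha y$ for some $\bar\alpha$. By the Brascamp–Lieb inequality its covariance is at most $I$.

Take the first axis along $y$, and let $i\ne1$. The vector field $x_i\partial_1-x_1\partial_i$ preserves $\nu_d$. Applying it to $x_i\,e^{(x\cdot y-|x|^2/2)/\sigma^2}$ and integrating gives $\mathbb E[X_i^2\mid y]=\bar\alpha\sigma^2$. Thus $0\le\bar\alpha\sigma^2\le1$, and
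$$\big|\mathbb E[|X|^2\mid y]-d\,\varphi(\bar\alpha)^2\big|=\big|\operatorname{Var}(X_1\mid y)-\bar\alpha\sigma^2\big|\le1. \tag{19}$$

By Gaussian isoperimetry [4], a 1-Lipschitz function of a standard Gaussian vector has the law of $T(\zeta)$, where $\zeta\sim\mathcal N(0,1)$ and $T$ is nondecreasing and 1-Lipschitz. We apply this to $|V|$. The conditioning event becomes $\{\zeta\le\zeta_0\}$, where $T(\zeta_0)=\sqrt d$.

Given this event, $\zeta$ is within $\sqrt2$ of $\min(\zeta_0,0)$ in $L^2$. Indeed, if $\zeta_0\ge0$ the event has probability at least $1/2$. If $\zeta_0<0$, the conditional law of $\zeta_0-\zeta$ is stochastically dominated by the half-normal law.

Also, $T(0)$ is within 1 of $\|V\|=\sqrt d\,\varphi(\alpha_0)$. It follows that $\mathbb E[|X|^2\mid y]^{1/2}$ is within $1+\sqrt2$ of
$$\sqrt d\,\min\{1,\varphi(\alpha_0)\}=\sqrt d\,\varphi(\alpha).$$
With (19), this gives $\sqrt d\,|\varphi(\bar\alpha)-\varphi(\alpha)|\le4$. Since $\varphi'\ge r$, we conclude that $|\bar\alpha-\alpha|\,|y|\le4$. ∎

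### D.3. Reduction to a scalar scheme

From now on, implied constants depend only on the scheme and the endpoints. Put
$$\bar r(\sigma)=\sqrt{1+\sigma^2},\qquad g(\sigma,r)=\big(1-\alpha(\sigma,r)\big)\,r/\sigma.$$
Letting $d\to\infty$ in Lemma 4 shows that $r\mapsto\alpha r$ is a limit of 1-Lipschitz functions. Hence $g$ is Lipschitz in $r$. Let $(r_j)$ be the Runge–Kutta solution of $r'=g(\sigma,r)$ with $r_0=\bar r(\sigma_0)$.

The density of $p_\sigma$ is at most twice that of $\mathcal N(0,(1+\sigma^2)I)$. Therefore $|x_\sigma|=\sqrt d\,\bar r(\sigma)+O(1)$ in $L^2$.

Let $v=\hat x_0/|\hat x_0|$. The points $\sqrt d\,r_jv$ are the iterates of (4) for the denoiser $y\mapsto\alpha y$. By Lemma 4, and because $m_\sigma$ is 1-Lipschitz,
$$|\hat x_{j+1}-\sqrt d\,r_{j+1}v|\le(1+O(h))\,|\hat x_j-\sqrt d\,r_jv|+O(h).$$
Hence $|\hat x_N|=\sqrt d\,|r_N|+O(1)$ in $L^2$.

Both $\hat p_N$ and $p_{\sigma_N}$ are rotation invariant, so their distance equals the distance between the laws of their norms. Thus
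$$W_2(\hat p_N,p_{\sigma_N})=\sqrt d\,\big||r_N|-\bar r(\sigma_N)\big|+O(1). \tag{20}$$

### D.4. The scalar error

At $r=\bar r$ we have $\alpha_*=\alpha_0$ and $\partial_r\alpha_*=-2\alpha_0^2\bar r/(2+\sigma^2)$. Writing $u_+=\max(u,0)$, we obtain
$$g(\sigma,\bar r+u)=\bar r'+a\,u+\eta\,u_++O(u^2),\qquad a=\frac\sigma{1+\sigma^2},\quad\eta=\frac2{\sigma(1+\sigma^2)(2+\sigma^2)}. \tag{21}$$
In particular, $\bar r$ is a smooth solution of the scalar ODE.

Let $e_j=r_j-\bar r(\sigma_j)$. Since $g$ is Lipschitz and the nested order is at least 2, the argument of Appendix C.1 shows that $e_j$ and all the stage errors are $O(h^2)$. By Taylor's formula, the error of stage $i$ is then
$$u_i=e_j+\tau_i\Delta_j^2\,\bar r''(\sigma_j)+O(h^3).$$
The quadrature error of the output stage is $O(h^4)$. Using (21) and $\sum_ib_i\tau_i=0$, we get
$$e_{j+1}=e_j+\Delta_j\Big[a\,e_j+\eta\sum_ib_i\big(e_j+\tau_i\Delta_j^2\,\bar r''\big)_+\Big]+O(h^4),$$
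where $a$, $\eta$ and $\bar r''$ are evaluated at $\sigma_j$.

Now $\Delta_j^2=h^2\sigma_j^2(1+O(h))$. Up to errors $O(h^2)$ per step, $e_j/h^2$ therefore follows Euler's scheme for
$$E'(\sigma)=a\,E+\eta\sum_ib_i\Big(E+\frac{\tau_i\sigma^2}{(1+\sigma^2)^{3/2}}\Big)_+,\qquad E(\sigma_0)=0. \tag{22}$$
The right-hand side is Lipschitz in $(\sigma,E)$ on bounded sets, so $e_N=h^2E(\sigma_N)+O(h^3)$.

By (18), the right-hand side of (22) is strictly positive whenever $E=0$. Thus $E$ becomes negative as $\sigma$ decreases from $\sigma_0$, and it cannot return to zero. Substituting in (20) proves part 2, with $c_*=-E(\sigma_N)>0$. ∎
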